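# Optimal infidelity in low rank tomography with compressive adaptive measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many measurement settings are needed to estimate a low rank quantum state when the error is measured by the infidelity. Acharya and Guţă found that a few random bases suffice for the Frobenius norm. For nearly pure states, however, the mean infidelity decays only as $1/\sqrt N$ in the sample size $N$, and keeps improving as settings are added.

We show that adaptivity removes this obstruction. For states of rank at most $r$ in dimension $d$, one protocol has mean infidelity $O(r^2d/N)$, uses $O(r)$ bases in total, and needs $O(\min\{r,\log\log N\})$ rounds. For large $N$ all three orders are optimal. A variant applies to every state and finds the required number of bases from the data. We also determine the minimax rate of fixed designs with $k\gtrsim r$ bases. It is $\sqrt{d/(N\log\min\{k,N/d\})}$ for $r=2$, and $\sqrt{r^2d/N}$, whatever $k$, for $r\ge3$.

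## 1. Introduction

A tomography experiment consumes copies of the state, measurement settings and, if it is adaptive, rounds of feedback. For low rank states, compressed sensing reduces the number of settings considerably [3, 4]. A state of rank $r$ in dimension $d$ can be recovered from $O(r\log^3d)$ random bases [6], and a pure state from a constant number [5]. There are explicit designs with $4r+1$ bases [7], adaptive schemes that identify the state from few bases [8], and fast algorithms with trace norm guarantees [9]. For pure states, a constant number of bases also gives nearly optimal Fisher information [10].

Acharya and Guţă [1], building on [2], asked whether this reduction has a statistical price. For the Frobenius norm they showed that it has none: $O(r\log d)$ random bases give asymptotic mean square error $O(rd/N)$. For the infidelity they reached the opposite conclusion. Near a pure qubit state the error is of order $1/\sqrt N$, and no finite number of random settings comes close to the performance of many settings. A related discussion for the relative entropy is in [11]. In general dimension, fixed measurements need $\Omega(r^2d/(\gamma^2\log(1/\gamma)))$ copies to reach infidelity $\gamma$ on mixed states [12].

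Adaptive measurements restore the $1/N$ scaling for a qubit [13, 14]. In general dimension, Chen *et al* [15] and Flammia and O'Donnell [16] reach infidelity $\gamma$ with $r^2d/\gamma$ copies up to logarithmic factors, in logarithmically many rounds. Nayak and Zhou [17] proved a trace norm lower bound which implies that order $r^2d/\gamma$ copies are necessary. These protocols repeat a tomography routine at every scale of the spectrum. Even with a compressive routine this costs $r\log(1/\gamma)$ bases, so the number of settings still grows with the sample size.

In this paper we show that tomography in infidelity can be fully compressive. With $O(r)$ adaptively chosen bases, independently of $d$ and $N$,

$$
\mathbb E\,[1-F(\hat\rho,\rho)]\le C\,\frac{r^2d}{N} \tag{1}
$$

for all states of rank at most $r$, however small their eigenvalues. Theorem 1 proves this in a form that applies to every state and needs no knowledge of the rank. Theorem 2 obtains (1) with $O(r)$ bases in $O(\min\{r,\log\log N\})$ rounds. Theorem 3 shows that neither bases nor rounds can be reduced further when $N$ is large.

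The difficulty is to avoid paying for the same eigenvalue at every scale. Projecting out approximate eigenvectors, as in [15, 16], does not in general lower the rank of what remains. We instead measure the action of $\rho$ on those vectors, using a constant number of bases per vector, and project out the image. Without noise this lowers the rank exactly. The main technical step shows that with noise the errors of different scales add, and are not amplified.

In section 5 we return to the fixed designs of [1] and find their minimax rate (Theorem 4). The gain from additional settings is a factor $\sqrt{\log k}$ for rank two, and it disappears from the worst case at every higher rank.

## 2. Quantum tomography with adaptive basis measurements

Let $\rho$ be an unknown state on $\mathbb C^d$, $d\ge2$, and let $\mathbb S_r$ be the set of states of rank at most $r$. In each *round* the experimenter lists some orthonormal bases and repetition numbers, measures fresh copies, and records the counts. The list may be random and may depend on earlier counts. We denote by $k$ the total number of bases listed, by $N$ the number of copies and by $t$ the number of rounds. A *fixed design* has $t=1$. The *risk* is the mean of $1-F(\hat\rho,\rho)$, where $F(\sigma,\rho)=\|\sqrt\sigma\sqrt\rho\|_1^2$.

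We write $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|$ for the trace, Frobenius and operator norms, and $c,C$ for positive universal constants that may change between lines. Subspaces are identified with their orthogonal projections, and $A_Q:=QAQ$. For $A\ge0$ with decreasing eigenvalues $\lambda_i(A)$, put

$$
T_r(A)=\sum_{i>r}\lambda_i(A),\qquad \Phi_\mu(A)=\sum_i\min\{\lambda_i(A),\mu\}\le T_r(A)+r\mu .
$$

Both quantities are monotone in $A$ and do not increase under $A\mapsto A_Q$. They increase by at most $\operatorname{Tr}P$ when $P\ge0$ is added. The trace of the positive part, $\operatorname{Tr}A_+$, is monotone and subadditive on Hermitian matrices.

The Bures distance $D_B(A,B)=\min\{\|X-Y\|_2:XX^*=A,\ YY^*=B\}$ is a metric on positive matrices [18] and does not increase under compression to a subspace. We use the standard inequalities

$$
D_B^2\le\|A-B\|_1\le D_B\,(\sqrt{\operatorname{Tr}A}+\sqrt{\operatorname{Tr}B}),\qquad \tfrac12D_B^2\le1-F\le D_B^2\ \text{ for states}. \tag{2}
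$$

Our adaptive protocols measure each basis $m\ge d$ times, and we set $\eta:=d/m$. To measure a basis $b$ of an $n$-dimensional subspace $Q$, we complete it arbitrarily and keep the frequencies $f_b\in\mathbb R^n$ of the outcomes in $Q$. Let $A[b]$ be the diagonal of $A$ in this basis, and $\tau=\operatorname{Tr}\rho_Q$. The noise $\xi_b=f_b-\rho[b]$ satisfies

$$
\mathbb E\|\xi_b\|_1^2\le n\,\mathbb E\|\xi_b\|_2^2\le\tau\eta . \tag{3}
$$

We use two routines, each taking one round. The first, $\mathrm{Sketch}(Q,s)$, locates the large eigenvalues of $\rho_Q$. Its analysis is a compressed sensing argument of the type found in [5, 19, 20].

**Lemma 1.** *For every integer $s\ge1$ there are $C_0s$ bases of $Q$, with $C_0$ universal, and an estimator $S\ge0$ on $Q$ with the following properties. Here $z$ is the average of $\|\xi_b\|_1$ over the bases, so that $\mathbb Ez^2\le\tau\eta$.*

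*(a) $|\operatorname{Tr}S-\tau|\le2z$, and the span $U$ of the top $\min\{s,n\}$ eigenvectors of $S$ satisfies $\|\rho_{Q\ominus U}\|_2\le5\tau/\sqrt s+76z$.*

*(b) If $s=16p$, then $\|S-\rho_Q\|_1$ and $\sqrt p\,\|S-\rho_Q\|_2$ are at most $4\min\{T_p(S),T_p(\rho_Q)\}+148\sqrt p\,z$.*

The second routine, $\mathrm{Columns}(Q,U)$, measures the action of $\rho_Q$ on a chosen subspace. Its error is due to shot noise alone, whatever the rank of $\rho$. Designs that probe selected matrix elements appear in [7]. To obtain the right variance we probe all columns at once, at different carrier frequencies, as in off-axis holography [21].

**Lemma 2.** *For every $U\subset Q$ of dimension $s\ge1$ there are at most $Cs$ bases of $Q$ and a Hermitian estimator $H$ on $Q$ such that $\|(H-\rho_Q)U\|_2^2\le (Cn/s)\sum_b\|\xi_b\|_2^2$. In particular, $\mathbb E\|(H-\rho_Q)U\|_2^2\le C\tau\eta$.*

Both lemmas are proved in Appendix A.

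We also run Columns at several scales in parallel. Given a Hermitian $A$ on $Q$ and $\mu>0$, let $V^{(i)}$ and $Q^{(i)}$ be the spectral subspaces of $A$ for $[2^i\mu,2^{i+1}\mu)$ and $(-\infty,2^{i+1}\mu)$. The *graded measurement* for $(A,\mu)$ computes $H^{(i)}=\mathrm{Columns}(Q^{(i)},V^{(i)})$ for all $i\ge0$ with $V^{(i)}\neq0$. It defines a misfit $\chi$, and Lemma 2 bounds its mean at the true state:

$$
\chi(\sigma):=\sum_{i\ge0}\frac{\|Q^{(i)}(\sigma-H^{(i)})V^{(i)}\|_2^2}{2^i\mu},\qquad
\mathbb E\chi(\rho)\le C\eta\sum_{i\ge0}\frac{\operatorname{Tr}(Q^{(i)}\rho)}{2^i\mu}. \tag{4}
$$

## 3. Bounds for the mean infidelity

With $m$ repetitions per setting, the relevant notion of rank is

$$
r_m(\rho):=\sum_i\min\{1,\,m\lambda_i(\rho)/d\}=\Phi_\eta(\rho)/\eta ,
$$

which lies between $1$ and the rank of $\rho$.

**Theorem 1.** *Let $m\ge d$. There is a protocol, depending only on $d$ and $m$, which measures each of its bases $m$ times and satisfies, for every state $\rho$,*

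$$
\mathbb E\,k\le C\,r_m(\rho),\qquad \mathbb E[1-F(\hat\rho,\rho)]\le C\,r_m(\rho)\,\frac dm .
$$

*For any integer $r\ge1$ it can be stopped early so that $k\le Cr$ always and, for every $\rho$,*

$$
\mathbb E[1-F(\hat\rho,\rho)]\le C\Big(T_r(\rho)+\frac{rd}{m}\Big).
$$

Taking $m$ of order $N/r$ gives (1). The protocol first searches for a rough approximation $M$ of $\rho$, and then makes one graded measurement. The next two lemmas, proved in Appendix A, identify what is required of $M$.

**Lemma 3.** *If $\rho,\sigma,M\ge0$ and $\sigma-\rho=GM^{1/2}+M^{1/2}G^*+T$, then*

$$
D_B^2(\rho,\sigma)\le6\big(\|G\|_2^2+\|T\|_1+\operatorname{Tr}(M-\rho)_+\big).
$$

**Lemma 4.** *Given $M\ge0$, one round with at most $C\operatorname{rank}M$ bases yields an estimator with risk at most $C\,\Gamma(M,\rho)$, where*

$$
\Gamma(M,\rho):=\operatorname{Tr}(M-\rho)_++\eta\operatorname{Tr}\big[(M+\eta)^{-1}\rho\big].
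$$

For later use we describe the search on a general subspace $Q_0$, with a known bound $\beta\ge\max\{\|\rho_{Q_0}\|,\eta\}$. For Theorem 1, take $Q_0=\mathbb C^d$ and $\beta=1$. The value $r=\infty$ means no early stopping. The constants $C_1,C_2\ge1$ are fixed in the proof. Set $\mu_{-1}=2\beta$, and for $j=0,1,\dots$ proceed as follows.

1. Measure one basis of $Q_j$ and let $\hat\tau_j$ be the total frequency of its outcomes. Put $\mu_j=\min\{\mu_{j-1}/2,\hat\tau_j\}$, and stop if $\mu_j<C_2\eta$. Put $\kappa_j=\hat\tau_j/\mu_j\ge1$, and stop if $\kappa_0+\dots+\kappa_j>2C_1r+1$.
2. Run $\mathrm{Sketch}(Q_j,\lceil2000\kappa_j\rceil)$ to obtain the subspace $U_j$ of Lemma 1(a).
3. Compute $H_j=\mathrm{Columns}(Q_j,U_j)$. Let $V_j$ be the spectral subspace of $U_jH_jU_j$ for $[\mu_j,\infty)$. Let $W_j$ be the range of $H_jV_j$, and put $Q_{j+1}=Q_j\ominus W_j$.

If the search stops at $j=L$, it returns $M=\frac1{32}\sum_{j<L}\mu_jW_j$. It takes at most $4+3\log_2(\beta/\eta)$ rounds. We write $\rho_j=\rho_{Q_j}$ and $\tau_j=\operatorname{Tr}\rho_j$.

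Step 3 removes $W_j$ rather than $V_j$. Without noise this is the classical rank reduction behind conjugate direction methods [22], and it makes the $V_j$ orthogonal with respect to $\rho$. The following lemma is the stable version that we need. It assumes nothing about the size of the errors or about the angles between $V_j$ and $W_j$.

**Lemma 5.** *Let $Z_j=(\rho_j-H_j)V_j$. For every realisation of the data,*

$$
\operatorname{Tr}(M-\rho_0)_+\le1028\sum_{j<L}\|Z_j\|_2^2/\mu_j .
$$

*Proof.* The form $H_j$ is positive definite on $V_j$, so $Q_j$ is the direct sum of $V_j$ and $Q_{j+1}$. Decompose $x=x_0\in Q_0$ successively as $x_j=v_j+x_{j+1}$, and put $a_j=\sqrt{\mu_j}\|v_j\|$. Since $x_{j+1}^*H_jv_j=0$,

$$
x_j^*\rho x_j-x_{j+1}^*\rho x_{j+1}=v_j^*H_jv_j+\operatorname{Re}\Big(2x-2\sum_{i<j}v_i-v_j\Big)^*Z_jv_j . \tag{5}
$$

There is a subspace of $V_j$, of codimension $n_j\le1024\|Z_j\|_2^2/\mu_j^2$, on which $Z_j$ has norm at most $\mu_j/32$. Fix $u>0$, and let $\sum'$ run over the initial segment of indices with $\mu_j>u$. Consider those $x$ for which $v_j$ lies in this subspace at each such index. They form a subspace of codimension at most $\sum'n_j$. For these $x$, summing (5) and using $\rho\ge0$ gives

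$$
x^*\rho x\ge{\sum}'\Big(a_j^2-2\|Z_j^*x\|\,\|v_j\|-\frac{a_j}{16}\sum_{i\le j}2^{-(j-i)/2}a_i\Big).
$$

Convolution with $(2^{-i/2})_{i\ge0}$ has norm less than $4$ on $\ell_2$, so the last terms total at most $\frac14\sum'a_j^2$. Each middle term is at most $\frac14a_j^2+4\|Z_j^*x\|^2/\mu_j$. Hence

$$
x^*(\rho_0+P)x\ge\tfrac12{\sum}'a_j^2,\qquad P:=4\sum_{j<L}Z_jZ_j^*/\mu_j .
$$

On the other hand $W_jx=W_j\sum_{i\le j}v_i$, so the same convolution bound gives $\sum'\mu_j\|W_jx\|^2\le16\sum'a_j^2$. The remaining terms of $M$ have total norm at most $u$. Thus $x^*(M-\rho_0-P)x\le u\|x\|^2$, and $M-\rho_0-P$ has at most $\sum'n_j$ eigenvalues above $u$. Integrating over $u$ gives $\operatorname{Tr}(M-\rho_0-P)_+\le\sum_j\mu_jn_j$. Adding $\operatorname{Tr}P$ proves the lemma. ∎

We now prove Theorem 1. Let $z_j$ be the noise of the $j$th Sketch, and collect all statistical errors in

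$$
\nu_j=(\sqrt{\hat\tau_j}-\sqrt{\tau_j})^2,\qquad \zeta_j=z_j^2+\|(H_j-\rho_j)U_j\|_2^2,\qquad
\mathcal N=\sum_{j\le L}\nu_j+\sum_{j<L}\frac{\zeta_j}{\mu_j}.
$$

Note that $\tau_j\le2\hat\tau_j+2\nu_j$ and $\hat\tau_j\le2\tau_j+2\nu_j$.

***Progress in one step.*** We claim that for $j<L$,

$$
\operatorname{Tr}(\rho_{j+1}-3\mu_j)_+\le\tau_j/10+C(\nu_j+\zeta_j/\mu_j). \tag{6}
$$

If $\tau_j>4\hat\tau_j$, the left side is at most $\tau_j\le4\nu_j$. Assume then that $\tau_j\le4\hat\tau_j$. Drop the index $j$ and put $Y=Q\ominus V$. Positivity of $\rho$ and the bound $H_{U\ominus V}\le\mu$ give

$$
\rho_Y\le2\rho_{U\ominus V}+2\rho_{Q\ominus U}\le2\mu Y+E',\qquad E':=2(\rho-H)_{U\ominus V}+2\rho_{Q\ominus U}.
$$

Let $E$ be the Hermitian operator on $Q$ with $EV=(\rho_Q-H)V$ and $E_Y=E'$. Then $\tilde H=\rho_Q-E$ satisfies $\tilde HV=HV$ and $\tilde H_Y\le2\mu$. For $x\in Q_{j+1}$ we have $x^*\tilde HV=0$, so

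$$
x^*\tilde Hx=x^*\tilde H_Yx-x^*H_Vx\le2\mu\|x\|^2 .
$$

Therefore $\rho_{j+1}\le2\mu+E_{Q_{j+1}}$. Since $(y-\mu)_+\le y^2/(4\mu)$ for real $y$,

$$
\operatorname{Tr}(\rho_{j+1}-3\mu)_+\le\frac{\|E\|_2^2}{4\mu}\le\frac{\|(\rho_Q-H)U\|_2^2+\|\rho_{Q\ominus U}\|_2^2}{\mu}\le\frac{\tau^2}{40\hat\tau}+\frac{C\zeta}{\mu},
$$

where the last step is Lemma 1(a). This proves (6).

***Counting the bases.*** Let $B_l=\sum_{j=0}^l(\tau_j+\hat\tau_j)/\mu_j$. We claim that for $-1\le l<L$,

$$
\mu_lB_l+\tau_{l+1}+2\hat\tau_{l+1}\le C_1\big(\Phi_{\mu_l}(\rho)+\mathcal N\big), \tag{7}
$$

with a constant that does not depend on the stopping rules. This defines $C_1$. For $l=-1$ the claim follows from $\tau_0=\Phi_{2\beta}(\rho_0)$. For $l\ge0$, start from

$$
\tau_j-\tau_{j+1}=\operatorname{Tr}(W_j\rho)\le6\mu_j\dim W_j+\operatorname{Tr}(\rho_j-6\mu_j)_+ .
$$

If $\mu_j=\hat\tau_j$, the last term is at most $2\nu_j$. Otherwise $6\mu_j=3\mu_{j-1}$, and the last term vanishes for $j=0$ and is bounded by (6) for $j\ge1$. Divide by $\mu_j$ and sum over $j\le l$. With $A=\sum_{j\le l}\tau_j/\mu_j$ this gives

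$$
A\le\frac A2+\frac A5+\frac{\tau_{l+1}}{\mu_l}+6\sum_{j\le l}\dim W_j+\frac{C\mathcal N}{\mu_l}.
$$

By (6) and Lemma 5 respectively,

$$
\tau_{l+1}\le3\Phi_{\mu_l}(\rho)+\frac{\mu_lA}{10}+C\mathcal N,\qquad
\mu_l\sum_{j\le l}\dim W_j\le32\,\Phi_{\mu_l}(M)\le32\,\Phi_{\mu_l}(\rho)+C\mathcal N .
$$

The coefficients of $A$ on the right add up to $4/5$. Hence $\mu_lA$ and $\tau_{l+1}$ are at most $C(\Phi_{\mu_l}(\rho)+\mathcal N)$, and (7) follows from $\hat\tau_j\le2\tau_j+2\nu_j$.

***Taking expectations.*** Put $B=B_{L-1}$, so that $L\le B\le4/\eta$. Given the past, $\nu_j$ has mean at most $1/m$. Given also step 1, which determines $\mu_j$ and whether $j<L$, the mean of $\zeta_j$ is at most $C\tau_j\eta$. Thus

$$
\mathbb E\mathcal N\le C'\eta\,(1+\mathbb EB)
$$

for a universal $C'\ge1$. If $L\ge1$ then $\mu_{L-1}\ge C_2\eta$, so (7) gives $B\le C_1r_m(\rho)+C_1\mathcal N/(C_2\eta)$. This is trivially true for $L=0$. Choosing $C_2=2C_1C'$, we obtain

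$$
\mathbb EB\le Cr_m(\rho),\qquad \mathbb E\mathcal N\le C\Phi_\eta(\rho).
$$

It remains to bound $\tau_L$. If the search stops because $\mu_L<C_2\eta$, then either $\hat\tau_L<C_2\eta$, or $\mu_{L-1}<2C_2\eta$ and (7) applies. In both cases $\tau_L\le C(\Phi_\eta(\rho)+\mathcal N)$.

If it stops early, put $\mu=\mu_{L-1}$. Since $\kappa_L\le1+2\hat\tau_L/\mu$, the stopping rule and (7) give

$$
2C_1r\mu\le\mu B+2\hat\tau_L\le C_1\big(T_r(\rho)+r\mu+\mathcal N\big).
$$

Hence $r\mu\le T_r(\rho)+\mathcal N$, and (7) gives $\tau_L\le2C_1(T_r(\rho)+\mathcal N)$.

By Lemma 5, $\Gamma(M,\rho_0)\le C\mathcal N+32\eta B+\tau_L$. Therefore

$$
\mathbb E\,\Gamma(M,\rho_0)\le C\big(\Phi_\eta(\rho)+T_r(\rho)\big). \tag{8}
$$

Both the number of bases in the search and the rank of $M$ are at most $1+C\sum_{j<L}\kappa_j\le C\min\{r,1+B\}$. Lemma 4 completes the proof. ∎

## 4. Few rounds of adaptation

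The search of section 3 treats one scale at a time. When a bound on the rank is known, many scales can be treated together, and the number of bases grows only by a constant factor.

**Theorem 2.** *Let $1\le r\le d$ and $N\ge Cr^2d$. There is a protocol with at most $N$ copies, $Cr$ bases and $C\min\{r,\ln\ln N\}$ rounds whose risk is at most $Cr^2d/N$ for every $\rho\in\mathbb S_r$.*

The proof is in Appendix B. If $\|\rho_Q\|\le\beta$, the eigenvalues of $\rho_Q$ are visible down to about $\sqrt{\beta\eta}$. One graded measurement then allows all of them to be removed together. The resulting doubly exponential schedule is familiar from batched bandit problems [29]. Spending order $r$ bases in every phase would cost $r\log\log N$ bases, so we charge the bases of a phase to the dimensions removed in it and in the next phase.

The risk is optimal. By [17, Theorem 1.1], any adaptive single-copy protocol with trace norm error $\epsilon\le c$ on $\mathbb S_r$, with probability $2/3$, needs $N\ge cr^2d/\epsilon^2$. By (2) and Markov's inequality, the maximum risk is then at least $cr^2d/N$ whenever $N\ge r^2d$. Appendix C proves the corresponding statement for the other two resources.

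**Theorem 3.** *For every $A>0$ there is a constant $C_A$ with the following property. Suppose that a protocol with at most $N$ copies, $k$ bases and $t$ rounds has risk at most $Ar^2d/N$ on $\mathbb S_r$, where $1\le r\le d$.*

*(a) If $N\ge C_Ar^3d$, then $k\ge cr$.*

*(b) If $N\ge\max\{C_A,d^{\ln d}\}$, then $t\ge\min\{r,\,c\ln\ln N\}$.*

## 5. Fixed designs

Let $\mathcal R(N,k,r)$ be the minimax risk over $\mathbb S_r$ among fixed, possibly random, designs with at most $k$ bases and $N$ copies.

**Theorem 4.** *Let $2\le r\le d$, $k\ge Cr$ and $N\ge Cr^2d$. Up to universal constant factors,*

$$
\mathcal R(N,k,r)\asymp
\begin{cases}
\sqrt{\dfrac{d}{N\ln\min\{k,N/d\}}}, & r=2,\\[3mm]
\sqrt{\dfrac{r^2d}{N}}, & r\ge3 .
\end{cases}
$$

The proof is in Appendix D, and the mechanism is the one identified in [1]. A small eigenvalue is best seen in outcomes that are almost orthogonal to the dominant eigenvectors. For one dominant eigenvector, the inverse of the outcome probability has a logarithmically divergent mean, and $k$ bases explore this divergence down to scale $1/k$. For two dominant eigenvectors the mean is finite. Thus the logarithm in the lower bound of [12] is needed for $r=2$ and can be removed for $r\ge3$.

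## 6. Conclusions

The failure of compressive estimation in infidelity found in [1] is a property of fixed designs. With feedback, a number of bases proportional to the rank attains the optimal single-copy rate uniformly over the spectrum, in the optimal order of rounds. If more rounds are allowed, the rank need not be known.

Our constants are large, and we have not tried to find the exact number of bases required. The lower bounds on bases and rounds are proved only in the ranges of Theorem 3. Finally, the protocols use general orthonormal bases, as in [1], and do not address Pauli settings.

## Appendix A. Proofs of Lemmas 1–4

***Proof of Lemma 1.*** Let $\Delta$ be Hermitian with eigenvalues $\delta_i$, and let $u$ be a uniform unit vector in $\mathbb C^n$. Writing a complex Gaussian vector in polar form gives

$$
R\,u^*\Delta u\overset{\text{law}}=\sum_i\delta_ig_i, \tag{A.1}
$$

where the $g_i$ are independent standard exponentials, and $R\ge0$ is independent of $u$ with mean $n$. For traceless $\Delta$ the right side has second moment $\|\Delta\|_2^2$ and fourth moment at most $9\|\Delta\|_2^4$. Its mean modulus therefore lies in $[\frac13,1]\,\|\Delta\|_2$.

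For $k$ independent Haar bases define

$$
\mathcal L(\Delta)=\frac1k\sum_b\|\Delta[b]\|_1,\qquad
\mathcal L'(\Delta)=\mathcal L\Big(\Delta-\frac{\operatorname{Tr}\Delta}n\Big)+\frac{|\operatorname{Tr}\Delta|}{\sqrt n}.
$$

Since $|\operatorname{Tr}\Delta|\le\mathcal L(\Delta)$, we have $\mathcal L'\le3\mathcal L$. If $\|\Delta\|_2=1$, then $\mathcal L'(\Delta)$ has mean in $[\frac13,\sqrt2]$. It is also $2/\sqrt k$-Lipschitz on $\mathrm U(n)^k$, because $\|O^*\Delta O-O'^*\Delta O'\|_1\le2\|\Delta\|_2\|O-O'\|_2$ for unitaries $O,O'$.

We use two known facts.

- A function on $\mathrm U(n)^k$ with Frobenius Lipschitz constant $a$ exceeds its mean by $x$ with probability at most $\exp(-cnx^2/a^2)$ [24].
- The unit Frobenius sphere of Hermitian matrices of rank at most $q$ has an $\epsilon$-net of size $(C/\epsilon)^{Cqn}$ [25].

Take $\epsilon=1/100$ and $k=Cq$. With positive probability, $\mathcal L'\in[\frac14,2]$ on the net. The difference between a point and its net neighbour splits into two matrices of rank at most $q$ and norm at most $\epsilon$. The maximum $a$ of $\mathcal L'$ on the sphere thus satisfies $a\le2+2\epsilon a$, and it follows that $\mathcal L'\in[\frac16,3]$ on the whole sphere. Fix such bases.

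Split any $\Delta$ into spectral blocks $\Delta_1,\Delta_2,\dots$ of $q$ eigenvalues, in order of decreasing modulus. Then $\sum_{i\ge2}\|\Delta_i\|_2\le\|\Delta\|_1/\sqrt q$, so $\|\Delta\|_2\le6\mathcal L'(\Delta)+19\|\Delta\|_1/\sqrt q$. With $q=361s$,

$$
\|\Delta\|_2\le18\,\mathcal L(\Delta)+\|\Delta\|_1/\sqrt s\qquad\text{for all Hermitian }\Delta. \tag{A.2}
$$

Let $S\ge0$ minimise $\sum_b\|S[b]-f_b\|_1$, and put $\Delta=S-\rho_Q$. Then $|\operatorname{Tr}\Delta|\le\mathcal L(\Delta)\le2z$ and $\|\Delta\|_1\le2\tau+2z$. By (A.2), $\|\Delta\|_2\le38z+2\tau/\sqrt s$. The best rank $s$ approximation of $\rho_Q$ has Frobenius error at most $\tau/\sqrt s$, so $\|S_{Q\ominus U}\|_2\le\|\Delta\|_2+\tau/\sqrt s$. Adding $\|\Delta\|_2$ gives (a).

For (b), the inequality $-\Delta\le\rho_Q$ gives $\operatorname{Tr}(-\Delta)_+\le\sqrt p\|\Delta\|_2+T_p(\rho_Q)$. Likewise $\Delta\le S$ bounds $\operatorname{Tr}\Delta_+$. With $T$ the smaller of the two tails,

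$$
\|\Delta\|_1\le2T+2\sqrt p\,\|\Delta\|_2+2z .
$$

Substituting in (A.2) gives $\|\Delta\|_2\le73z+T/\sqrt p$, and (b) follows. ∎

***Proof of Lemma 2.*** Choose a basis $e_1,\dots,e_n$ of $Q$ whose first $s$ vectors span $U$. Let $(u_i)$ be its Fourier basis, so that $|e_a^*u_i|^2=1/n$. Let the unitary $O$ multiply $e_a$ by $\exp(2\pi\mathrm i(s-1+a)/4s)$ for $a\le s$, and fix $Q\ominus U$. Consider the $4s$ bases $b_l=(O^lu_i)_i$, $l\in\mathbb Z_{4s}$.

View $u_i^*O^{-l}\Delta O^lu_i$ as a function of $l$. The diagonal blocks of $\Delta$ contribute frequencies in $(-s,s)$, and the off-diagonal blocks contribute $\pm\{s,\dots,2s-1\}$. These sets are disjoint modulo $4s$. The coefficient at frequency $s-1+a$ is therefore $u_i^*(Q-U)\Delta e_a\cdot e_a^*u_i$. By Parseval's identity,

$$
\|(Q-U)\Delta U\|_2^2\le\frac n{4s}\sum_l\|\Delta[b_l]\|_2^2 .
$$

Add the $4C_0s$ bases of $U$ given by (A.2) with parameter $4s$, completed in $Q$. Since $\|\Delta_U\|_1\le\sqrt s\|\Delta_U\|_2$, they satisfy $\|\Delta_U\|_2\le36\mathcal L(\Delta_U)$. By Cauchy–Schwarz, the two families together give

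$$
\|\Delta U\|_2^2\le\frac{Cn}s\sum_b\|\Delta[b]\|_2^2 .
$$

A least squares fit $H$ satisfies $\sum_b\|(H-\rho_Q)[b]\|_2^2\le\sum_b\|\xi_b\|_2^2$. Together with (3), this proves the lemma. ∎

***Proof of Lemma 3.*** Put $P=(M-\rho)_+$ and $A=\rho+P\ge M$. Then $M^{1/2}=A^{1/2}R$ for some $R$ with $\|R\|\le1$. The matrix

$$
A'=(A^{1/2}+GR^*)(A^{1/2}+GR^*)^*=\sigma+P-T+GR^*RG^*
$$

satisfies $D_B(A,A')\le\|G\|_2$. By (2), $D_B^2(\rho,A)\le\operatorname{Tr}P$ and $D_B^2(A',\sigma)\le\operatorname{Tr}P+\|T\|_1+\|G\|_2^2$. Apply the triangle inequality. ∎

***Proof of Lemma 4.*** Make the graded measurement for $(M,\eta)$, and put $R=Q^{(-1)}$. Let $\hat\rho$ minimise $\Psi(\sigma)=\chi(\sigma)+\operatorname{Tr}\sigma_R$ over all states. For $\Delta=\hat\rho-\rho$, apply Lemma 3 with $M$ replaced by $\sum_{i\ge0}2^i\eta V^{(i)}\le M$, and with

$$
G=\sum_{i\ge0}(2^i\eta)^{-1/2}\big(Q^{(i)}-\tfrac12V^{(i)}\big)\Delta V^{(i)},\qquad T=\Delta_R .
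$$

Here $\|G\|_2^2+\|T\|_1\le2\Psi(\hat\rho)+2\Psi(\rho)\le4\Psi(\rho)$. The result follows from (4) and $R+\sum_{i\ge0}2^{-i}Q^{(i)}\le6\eta(M+\eta)^{-1}$. ∎

## Appendix B. Proof of Theorem 2

Take $m$ of order $N/r$. It suffices to reach risk $Cr\eta$ within the stated numbers of bases and rounds. Put

$$
h=10\ln m,\quad t_0=\lceil\log_2h\rceil,\quad \theta=\frac1{100t_0},\quad \Lambda=C_3h^5,\quad p_*=\lceil r/t_0\rceil,
$$

where $C_3$ is a large constant. If $r\le t_0$, the early stopped protocol of Theorem 1 suffices, since it has at most $Cr$ rounds. Assume $r>t_0$.

Start with $Q_0=\mathbb C^d$ and $\beta_0=1$. While $\beta_j>\Lambda^4\eta$, run a *phase*, which produces $Q_{j+1}\subset Q_j$ and $\beta_{j+1}=\Lambda\sqrt{\beta_j\eta}$. Each phase replaces $\beta_j/(\Lambda^2\eta)$ by its square root, so the number $J$ of phases is at most $t_0$. We prove by induction that $\|\rho_{Q_j}\|\le\beta_j$.

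We work on the event $\mathcal G$ that (B.2) below holds in every phase, and that every basis measured in the phases satisfies

$$
n\|\xi_b\|_2^2\le4h^2(\tau+\eta)\eta . \tag{B.1}
$$

Here $n$ and $\tau$ refer to the subspace being measured. The phases use at most $Ct_0d$ bases. Bernstein's inequality for each outcome, together with the estimate for (B.2), gives $\mathbb P(\mathcal G^c)\le Ct_0d^2e^{-h}\le Cm^{-7}$.

Consider one phase with input $(Q,\beta)$. Put $\epsilon=\sqrt{\beta\eta}$ and $\mu=\Lambda\epsilon/2$, and note that $\tau\le r\beta$.

***Choosing the number of bases.*** By (B.1), each Sketch has $z\le Ch\sqrt r\,\epsilon$. Choose $C_4\ge1$ so that $g:=C_4hr\epsilon\ge148\sqrt{2r}\,z$. Run $\mathrm{Sketch}(Q,16p)$ for $p=p_*,2p_*,4p_*,\dots$ until $T_p(S)\le6g$ or $p\ge r$. At the accepted value $p\le2r$, Lemma 1(b) gives

$$
\|S-\rho_Q\|_2\le25g/\sqrt p,\qquad T_p(\rho_Q)\le31g .
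$$

The same lemma shows that $T_p(\rho_Q)\le g$ implies acceptance. Since $\rho_Q$ has rank at most $r$, a rejected $p$ therefore has $\lambda_{p+1}(\rho_Q)>\epsilon$.

***Operator norm accuracy.*** We correct the residual with fresh measurements, as in the golfing scheme [23]. Measure $p$ Haar bases of $Q$. For each basis $b=(u_i)$ put

$$
x_i=f_{b,i}-u_i^*Su_i,\qquad X_b=\sum_ix_i\big((n+1)u_iu_i^*-Q\big),\qquad \tilde S=S+\frac1p\sum_bX_b .
$$

Given $S$, the $X_b$ are i.i.d. with mean $\rho_Q-S$, and $\|X_b\|\le3n\max_i|x_i|$.

By (A.1) and Bernstein's inequality, $n\|u^*\Delta u\|_{L^h}\le|\operatorname{Tr}\Delta|+Ch\|\Delta\|_2$. Given the basis, a noise coordinate has $L^h$ norm at most $C(\sqrt{h\,u^*\rho u/m}+h/m)$. Applying the first bound to $\rho_Q-S$ and to $\rho_Q$, we get

$$
(\mathbb E\|X_b\|^h)^{1/h}\le Ch\big(z+\|S-\rho_Q\|_2+\sqrt{\tau\eta}+\eta\big)\le Ch^2\sqrt{rt_0}\,\epsilon .
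$$

For $h\ge\max\{2,\ln n\}$, symmetrisation and the noncommutative Khintchine inequality [26] give

$$
\Big(\mathbb E\Big\|\sum_b(X_b-\mathbb EX_b)\Big\|^h\Big)^{1/h}\le C\sqrt{hp}\,(\mathbb E\|X_b\|^h)^{1/h}.
$$

By Markov's inequality, except with probability $e^{-h}$,

$$
\|\tilde S-\rho_Q\|\le Ch^{5/2}t_0\,\epsilon\le\theta\mu, \tag{B.2}
$$

provided $C_3$ is large. We also take $C_3$ large enough that $g\le p\mu$.

***Removing many scales at once.*** Make the graded measurement for $(\tilde S,\mu)$. Put

$$
V=\sum_{i\ge0}V^{(i)},\qquad s=\dim V,\qquad R=Q\ominus V,\qquad A=\sum_{i\ge0}2^i\mu V^{(i)} .
$$

Inverses of $A$ are taken on $V$. Let $H$ minimise $\chi$ among Hermitian operators on $Q$ with $\|H-\tilde S\|\le\theta\mu$. The output of the phase is $Q'=Q\ominus\operatorname{ran}(HV)$.

Both $H_V$ and $\rho_V$ lie between $A/2$ and $3A$, and in particular $s\le r$. Put $Z=\rho_Q-H$. Since $\rho_Q$ is feasible,

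$$
\delta:=\sum_{i\ge0}\frac{\|Q^{(i)}ZV^{(i)}\|_2^2}{2^i\mu}\le4\chi(\rho).
$$

We have $\operatorname{Tr}\rho_R\le2p\mu+T_p(\rho_Q)\le Cp\mu$. The sum on the right of (4) is thus at most $6s+2\operatorname{Tr}\rho_R/\mu\le C(s+p)$. Consequently

$$
\mathbb E[\delta\mid\text{past}]\le C(s+p)\eta,\qquad \delta\le Ch^2r\eta\ \text{ on }\mathcal G, \tag{B.3}
$$

where the first bound holds whenever no failure has occurred so far.

For $y\in Q'$ we have $H_Vy=-VHRy$, and $\|VHR\|\le\theta\mu$. Hence

$$
\|A^{1/2}y\|\le2\theta\sqrt\mu\,\|y\|,\qquad \|Vy\|\le2\theta\|y\| . \tag{B.4}
$$

Also $y^*Hy=y^*H_Ry-y^*H_Vy\le(1+\theta)\mu\|y\|^2$. So $\|\rho_{Q'}\|\le2\mu$, which completes the induction.

Next, $Q'\rho V=Q'ZV$. Write

$$
ZV=\sum_{i\ge0}Q^{(i)}ZV^{(i)}+Y,\qquad Y=\sum_{l>i\ge0}V^{(l)}ZV^{(i)} .
$$

The first sum, multiplied on the right by $A^{-1/2}$, has Frobenius norm $\sqrt\delta$. Since $Z$ is Hermitian, $\|A^{-1/2}Y\|_2\le\sqrt\delta$, and (B.4) gives $\|Q'YA^{-1/2}\|_2\le2\theta\sqrt\delta$. Thus $\|Q'\rho A^{-1/2}\|_2^2\le4\delta$. For $v\in V$ and $y\in Q'$, Cauchy–Schwarz gives

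$$
(v+y)^*\rho(v+y)\ge\tfrac14v^*Av+y^*\rho y-4\|A^{-1/2}\rho y\|^2 . \tag{B.5}
$$

***Counting bases and rounds.*** Restore the phase index, and decompose $x=x_0$ by $x_j=v_j+x_{j+1}$, with $v_j\in V_j$ and $x_{j+1}\in Q_{j+1}$. By (B.4) and the choice of $\theta$, the sum $\sum_{i<j}\|v_i\|^2+\|x_j\|^2$ is within a factor $2$ of $\|x\|^2$ for every $j\le J$. Iterating (B.5),

$$
x^*(\rho+P)x\ge x^*M_0x+x_J^*\rho x_J,\qquad x^*M_0x:=\tfrac14\sum_{j<J}v_j^*A_jv_j, \tag{B.6}
$$

for some $P\ge0$ with $\operatorname{Tr}P\le32\sum_j\delta_j$.

Every phase has $\mu\ge\Lambda^3\eta/2$, so $M_0$ has $\sum_js_j$ eigenvalues of size at least $\Lambda^3\eta/16$. On the other hand,

$$
T_r(M_0)\le T_r(\rho+P)\le\operatorname{Tr}P\le Ct_0h^2r\eta .
$$

Therefore $\sum_js_j\le Cr$.

If $p_j>p_*$, then $p_j/2$ was rejected, so $\rho_{Q_j}$ has more than $p_j/2$ eigenvalues above $\epsilon_j$. Unless $j$ is the last phase, $\beta_{j+1}>\Lambda^4\eta$, which gives $\|\rho_{Q_{j+2}}\|\le\beta_{j+2}<\epsilon_j$. By interlacing, $p_j\le2(s_j+s_{j+1})$. Hence

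$$
\sum_jp_j\le t_0p_*+4\sum_js_j+2r\le Cr .
$$

The phases thus use at most $C\sum_j(p_j+s_j)\le Cr$ bases and $\sum_j(3+\log_2(p_j/p_*))\le Ct_0$ rounds. We abort with an arbitrary output if these budgets are exceeded, which happens only off $\mathcal G$. Before a first failure, $s_j+p_j\le3r$. So (B.3) gives $\mathbb E[1_{\mathcal G}\operatorname{Tr}P]\le Cr\eta$.

***The final estimate.*** Run the search of section 3 on $Q_J$, with bound $\beta_J$ and parameter $r$. Since $\eta\le\beta_J\le\Lambda^4\eta$, it takes at most $Ct_0$ rounds. By (8), its output $M'$ has $\mathbb E[1_{\mathcal G}\Gamma(M',\rho_{Q_J})]\le Cr\eta$.

Define $M$ by $x^*Mx=x^*M_0x+x_J^*M'x_J$. It has rank at most $Cr$. From (B.6) and the comparison of norms,

$$
\operatorname{Tr}(M-\rho)_+\le\operatorname{Tr}P+2\operatorname{Tr}(M'-\rho_{Q_J})_+,\qquad
(M+\eta)^{-1}\le8\sum_jA_j^{-1}+2Q_J(M'+\eta)^{-1}Q_J .
$$

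The second bound follows by inverting the inequality $x^*(M+\eta)x\ge\frac18\sum_jv_j^*A_jv_j+\frac12x_J^*(M'+\eta)x_J$. Since $\operatorname{Tr}(A_j^{-1}\rho)\le3s_j$, we obtain $\mathbb E[1_{\mathcal G}\Gamma(M,\rho)]\le Cr\eta$. Lemma 4 finishes the proof, since $\mathcal G^c$ adds at most $Cm^{-7}$ to the risk. ∎

## Appendix C. Proof of Theorem 3

***Bases.*** Let $\gamma=Ar^2d/N\le A(d/N)^{1/3}$ and $s=\min\{r,\lfloor d/2\rfloor\}$, so that $s(d-s)\ge rd/6$. By Szarek's entropy bound [27], there are $(c/\epsilon)^{s(d-s)}$ normalised rank $s$ projections that are $\epsilon$-separated in trace norm. Take $\epsilon=9\sqrt\gamma$. By (2) and Markov's inequality, the protocol identifies each of them with probability at least $1/2$.

Once the internal randomness is fixed, the output is a function of the table of counts. There are at most $\binom{N+kd}{kd}\le(e(1+N/d))^{kd}$ tables. Thus

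$$
kd\,\ln\big(e(1+N/d)\big)\ge\frac{rd}6\ln\frac c{\sqrt\gamma}-\ln2 .
$$

This gives $k\ge cr$ when $N/d$ is large in terms of $A$.

***Rounds.*** Suppose $t<r$. Let $\psi_0,\dots,\psi_t$ be independent Haar random rank one projections. Put $B=CNd^6\ln(Nd)$ and $\epsilon_j=B^{-1+2^{-j}}$, so that $\epsilon_j^2/\epsilon_{j-1}=1/B$. Define states in $\mathbb S_r$ by

$$
\sigma_0=\psi_0,\qquad \sigma_j=(1-\epsilon_j)\sigma_{j-1}+\epsilon_j\psi_j .
$$

Consider an auxiliary experiment in which round $j$ is performed on $\sigma_{j-1}$. The bases of round $j$ are then independent of $\psi_{j-1}$.

For $\sigma\in\{\sigma_{t-1},\sigma_t\}$ we have $\|\sigma-\sigma_{j-1}\|\le x:=d\epsilon_j$. An outcome vector $u$ contributes at most $\min\{x,\,x^2/(\epsilon_{j-1}u^*\psi_{j-1}u)\}$ to the squared Hellinger distance between the two outcome laws. The variable $u^*\psi_{j-1}u$ has density at most $d$, so this contribution has mean at most $d^3(1+\ln B)/B$.

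Sum over outcomes and copies, and couple the experiments round by round. The joint law of the $\psi_i$ and the data under $\sigma$ is then within total variation $t\sqrt{Nd^4(1+\ln B)/B}\le1/8$ of the auxiliary law.

Compressing to a vector in the kernel of $\sigma_{t-1}$ shows that $D_B^2(\sigma_t,\sigma_{t-1})\ge\epsilon_t/(4d)$ with probability at least $3/4$. For one of the two choices of $\sigma$, the event $D_B^2(\hat\rho,\sigma)\ge\epsilon_t/(16d)$ therefore has auxiliary probability at least $3/8$, and true probability at least $1/4$. Hence $Ar^2d/N\ge c\epsilon_t/d$, which implies

$$
N^{2^{-t}}\le CAd^{10}\ln(Nd).
$$

Since $\ln d\le\sqrt{\ln N}$, we obtain $2^t\ge\sqrt{\ln N}/11$ for $N\ge C_A$. ∎

## Appendix D. Proof of Theorem 4

***Lower bound.*** Let $a=1$ if $r=2$ and $a=2$ otherwise, and put $s=\min\{r-a,\lfloor d/2\rfloor\}\ge r/3$. Let $\pi$ and $\omega$ be independent Haar random normalised projections of ranks $a$ and $s$. Take $\rho=(1-\lambda)\pi+\lambda\omega$ with $\lambda\le1/2$, and let $Q=\ker\pi$. Let $I$ be the mutual information between $\omega$ and the data, given $\pi$ and the design.

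We first show that $I\le c\,sd$ forces risk at least $c\lambda$. For an independent copy $\omega'$, we have $\mathbb E\|\omega-\omega'\|_1\ge1$ and $\mathbb E\|\omega-\omega_Q\|_1\le2\sqrt{2/d}$. So $\|(\omega-\omega')_Q\|_1$ has mean at least $1-4\sqrt{2/d}$. The mean is also positive in each of the finitely many cases with small $d$, and is therefore at least a universal $c_0$.

This variable is $C/\sqrt s$-Lipschitz in the two unitaries. By [24], it is at most $c_0/2$ with probability at most $e^{-2c_1sd}$. Hence $\omega_Q$ lies in any given trace norm ball of radius $c_0/4$ with probability at most $e^{-c_1sd}$. By (2), $D_B^2(\hat\rho,\rho)\le c\lambda$ implies that $\hat\rho_Q/\lambda$ is within $c_0/4$ of $\omega_Q$. If this event has probability $1-q$, Fano's inequality gives

$$
I\ge(1-q)c_1sd+q\ln q+(1-q)\ln(1-q).
$$

So $I\le c_1sd/2$ forces $q\ge c$, as claimed.

To bound $I$, suppose that $X$ is Poisson with a random intensity $Y$ of mean $y$ and variance $v$. Then

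$$
I(Y;X)\le C\ln(1+v/y). \tag{D.1}
$$

Indeed, the relative entropy of $\mathrm{Poi}(Y)$ with respect to $\mathrm{Poi}(y')$ is at most $(Y-y')^2/y'$. Taking $y'=y$ gives the bound $v/y$. Alternatively, the integer $K=\lceil\sqrt Y-\sqrt y\,\rceil$ has $\mathbb EK^2\le2+2v/y$, and hence entropy at most $C+\frac12\ln(1+v/y)$. Given $K$, the choice $y'=(\sqrt y+K)^2$ bounds the remaining information by $4$. The two bounds imply (D.1).

Let basis $b$ be measured $m_b$ times, where we may assume $\sum_bm_b=N$. By conditional independence, $I$ is at most the sum of the informations of the individual bases. Each of these is increasing in the number of copies. Replacing $m_b$ by a Poisson number of mean $m_b$ therefore loses at most a factor $2$, and it makes the counts conditionally independent.

For an outcome $u$, the variable $u^*\omega u$ has mean $1/d$ and variance at most $1/(sd^2)$. With $\alpha_b=m_b\lambda^2/(sd)$ and $x=d\,u^*\pi u$, inequality (D.1) gives

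$$
I\le Cd\sum_b\mathbb E\ln\Big(1+\frac{2\alpha_b}{x+\lambda}\Big).
$$

If $a=2$, then $\mathbb E(1/x)\le2$ and $I\le CN\lambda^2/s$. We may take $\lambda=cs\sqrt{d/N}$.

If $a=1$, then $s=1$ and $x$ has density at most $1$. Each expectation is at most $C\alpha_b\ln(e+\min\{1/\alpha_b,1/\lambda\})$. With $\alpha=N\lambda^2/d$, Jensen's inequality gives

$$
I\le Cd\,\alpha\ln\big(e+\min\{k/\alpha,1/\lambda\}\big).
$$

We may take $\alpha=c/\ln\min\{k,N/d\}$. This proves both lower bounds.

***Upper bound for all ranks.*** Run $\mathrm{Sketch}(\mathbb C^d,16r)$, and replace its output by a nearest $S\in\mathbb S_r$ in trace norm. Lemma 1(b) gives $\mathbb E\|S-\rho\|_1^2\le Cr^2d/N$. By (2), the risk is at most $C\sqrt{r^2d/N}$.

***The logarithmic gain for rank two.*** Put $k_*=\min\{k,N/d\}$, which we may assume to be large, and let $\ell=\ln k_*$ and $\epsilon=k_*^{-1/4}$. Use half of the copies to obtain $S\in\mathbb S_2$ as above, and write $\delta=\|S-\rho\|_1$. Divide the other half equally among $k'=\lfloor k_*/2\rfloor$ independent Haar bases.

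If $\lambda_2(S)>\epsilon$, output $S$. We claim that $D_B^2(S,\rho)\le C\delta^2/\epsilon$. For $\delta\ge\epsilon/2$ this follows from (2). Otherwise $\rho_\Pi\ge\epsilon\Pi/2$ on the support $\Pi$ of $S$. The Schur complement of this block vanishes because $\rho\in\mathbb S_2$, so $\operatorname{Tr}\rho_{1-\Pi}\le2\delta^2/\epsilon$. Lemma 3 with $M=\epsilon\Pi\le S$ proves the claim. This case contributes at most $Ck_*^{-1/4}\sqrt{d/N}$ to the risk.

If $\lambda_2(S)\le\epsilon$, let $\psi$ be the top eigenvector of $S$ and put $Q=1-\psi\psi^*$. For the vectors $u$ of the Haar bases define

$$
w_u=\frac1{d|u^*\psi|^2+\epsilon},\qquad \mathcal L_w(Y)=\frac1{k'}\sum_uw_u|u^*Yu| .
$$

Given $S$, with probability at least $1-Ce^{-c\sqrt{k_*}}$,

$$
\bar w:=\frac1{k'd}\sum_uw_u\le C\ell,\qquad c\ell\|Y\|_2\le\mathcal L_w(Y)\le C\ell\|Y\|_2 \tag{D.2}
$$

for all Hermitian $Y$ on $Q$ of rank at most $4$.

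To see this, note that $d|u^*\psi|^2$ has density between $c$ and $1$ on $[0,1]$. Hence $\bar w$ and $\tilde w=\sum_uw_u\|Qu\|^2/(k'(d-1))$ have means of order $\ell$, and both concentrate by Hoeffding's inequality. Now rotate each basis by an independent Haar unitary of $Q$. This changes neither its law nor the weights. As a function of the rotations, $\mathcal L_w(Y)$ is $2\|Y\|_2/(\epsilon\sqrt{k'})$-Lipschitz, and by (A.1) its mean is of order $\tilde w\|Y\|_2$. The net argument of Lemma 1 gives (D.2). If (D.2) fails we output $S$, which adds at most $Ce^{-c\sqrt{k_*}}\sqrt{d/N}$ to the risk.

When (D.2) holds we use a minimum distance estimator in the manner of [28]. Let $\mathcal Y$ be a net of small constant mesh, and of size $e^{Cd}$, in the unit sphere of these matrices $Y$. For $x=(x_u)$ put

$$
|x|_w=\max_{Y\in\mathcal Y}\Big|\frac1{k'}\sum_uw_u\operatorname{sgn}(u^*Yu)\,x_u\Big|,
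$$

and identify a matrix $\Delta$ with the vector $(u^*\Delta u)_u$. Let $\hat\rho$ minimise

$$
\Psi(\sigma)=\sqrt\ell\,\|\sigma-S\|_1+|\sigma-f|_w
$$

over $\mathbb S_2$, where $f$ is the vector of frequencies. Put $\Delta=\hat\rho-\rho$.

By (D.2), $|\Delta_Q|_w\ge c\ell\|\Delta_Q\|_1$. Write $\Delta-\Delta_Q=y\psi^*+\psi y^*$ with $\|y\|\le\|\Delta\|_1$. Since $w_u|u^*\psi|^2\le1/d$, Cauchy–Schwarz gives $|\Delta-\Delta_Q|_w\le2\sqrt{\bar w}\,\|y\|$. Therefore

$$
\sqrt\ell\,\|y\|+\ell\,\|\Delta_Q\|_1\le C\,\Psi(\rho).
$$

Moreover $\rho\ge(\rho\psi)(\rho\psi)^*$ and $\|\rho\psi-\lambda_1(S)\psi\|\le\delta$, so $\operatorname{Tr}(\psi\psi^*/8-\rho)_+\le\delta^2$. Lemma 3 yields

$$
D_B^2(\hat\rho,\rho)\le C\Big(\frac{\Psi(\rho)^2}\ell+\frac{\Psi(\rho)}\ell+\delta^2\Big). \tag{D.3}
$$

Each statistic in $|\rho-f|_w$ is a centred average of order $N$ independent terms bounded by $1/\epsilon$. Since $\rho\le2\psi\psi^*+2\rho_Q$, their average variance is at most

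$$
v=2\bar w+2\mathcal L_w(\rho_Q)/\epsilon\le C\ell(1+\delta/\epsilon).
$$

Bernstein's inequality and a union bound over $\mathcal Y$ bound the conditional mean of $|\rho-f|_w^2$ by $C(vd/N+d^2/(\epsilon N)^2)$. Since $\mathbb E\delta^2\le Cd/N\le C\epsilon^4$, the mean of $\Psi(\rho)^2$ over this case is at most $C\ell d/N$. By (D.3) and $\ell\le N/d$, the risk is at most $C\sqrt{d/(N\ell)}$. ∎
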